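# A Sharp Bound on the Randomness Needed by the Bernoulli Split-Sample Test in Predictive Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pitarakis (2025) splits a sample of size $n$ with i.i.d. Bernoulli draws and obtains chi-square tests of predictability that need no correction for serial dependence in the squared errors. We determine how far this randomization can be reduced when the number of splits is fixed and the splits are independent of the data. If the splits are drawn, in any way, from $o(\log n)$ possibilities, the chi-square limit fails in a fixed model with bounded martingale difference errors and stationary ergodic two-state volatility. Conversely, almost every Bernoulli-generated list of $K_n\le n$ possibilities with $K_n/\log n\to\infty$ preserves the limit. One such list serves all null models in which the squared errors are stationary and ergodic with finite positive variance and the least squares fit to the errors is stochastically bounded. The least entropy of a valid randomization is therefore $(1+o(1))\log_2\log n$ bits.

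## 1. Introduction

Inference in predictive regressions has to cope with persistent predictors and with errors whose dependence is unknown. The IVX method of Phillips and Magdalinos (2009) and Kostakis, Magdalinos and Stamatogiannis (2015) handles persistence by constructing instruments. Pitarakis (2025) instead reweights squared residuals with an external Bernoulli sequence. The resulting statistic has a chi-square limit under every stationary ergodic pattern of dependence in the squared errors, given moment and least squares rate conditions. This robustness is paid for with a number of coin flips proportional to $n$. In replicable work, however, the flips usually come from a fixed seed, and are then not random at all. How much randomness does the robustness require?

We show that the answer is about $\log_2\log n$ bits, for any fixed number of splits drawn independently of the data. The main result is a lower bound that covers every such way of choosing the splits. No deterministic rule works, and neither does any rule with $o(\log n)$ possible outcomes. The counterexample does not drift with $n$ and satisfies the assumptions that Pitarakis places on the data. In the other direction, a list only slightly longer than $\log n$ can be generated once and published. Picking one entry at random then gives the correct null limit, even if the model is chosen by someone who has read the list.

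Several literatures are related. Ritzwoller and Romano (2023) study how conclusions from sample splitting vary with the split for a given data set. Sudakov (1978) and Bobkov (2003) show that, under second-order conditions on a given law, most weight vectors produce nearly the same distribution for a weighted sum. Peligrad and Wu (2010) prove a central limit theorem for the Fourier transform of a given regular stationary process at almost every frequency. In these theorems the good weights depend on the process, whereas ours must serve all processes at once. Pseudorandom generators for halfspaces (Meka and Zuckerman (2013)) do serve all sequences at once, but use of order $\log n$ bits. Stationarity reduces this exponentially.

The closest work is that of Cherapanamjeri and Nelson (2022). They show that $O(\log^5 n)$ Gaussian randomized Hadamard transforms approximate Gaussian averages to a fixed accuracy, uniformly over the unit ball. They also give a logarithmic lower bound for that particular random ensemble. Our construction builds on their device of conditioning on successive groups of coordinates. Our lower bound is of a different kind, since it must defeat all designs, however cleverly built, and must do so with a process that does not depend on $n$. It combines the tensor power argument of Welch (1974), in the form familiar from Alon (2009), with a category argument in the tradition of Parthasarathy (1961) and Volný (1990).

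Section 2 sets out the model and the class of randomizations. Section 3 gives the lower bound and the matching construction. Section 4 treats local power, and Section 5 examines the effect of the length of the list. Section 6 concludes. Proofs are in the appendix.

## 2. Modelling Environment and Randomized Test Statistics

### 2.1. Modelling Environment

Consider
$$y_t=\mu+\boldsymbol\beta^\top\mathbf x_{t-1}+u_t,\qquad t=1,\dots,n, \tag{1}$$
with a fixed number $p$ of predictors, and the hypothesis $H_0:\mathbf R\boldsymbol\beta=0$. Let $\hat u_{0t}$ and $\hat u_{1t}$ be the restricted and unrestricted least squares residuals. Put $\hat\sigma_1^2=n^{-1}\sum\hat u_{1t}^2$ and $\eta_t=u_t^2-E u_t^2$. Write $|\cdot|$ for the Euclidean norm and $P_X$ for the projection on the regressors, including the constant. The law of the data may depend on $n$.

**Assumptions N.** **(N1)** *For each $n$ the sequence $\{u_t^2\}$ is strictly stationary, and $u_1^4$ is uniformly integrable over $n$.* **(N2)** *$n^{-1}\sum\eta_t\to0$ and $n^{-1}\sum\eta_t^2\to\sigma_\eta^2$ in probability, for a constant $\sigma_\eta^2>0$.* **(N3)** *$|P_Xu|=O_p(1)$.*

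N1 and N2 hold if $\{u_t^2\}$ is a fixed stationary ergodic sequence with finite positive variance. We then speak of a *fixed model*, although the predictors may still have roots that depend on $n$. This covers Assumption A2 of Pitarakis (2025). N3 is what that paper draws from its Assumptions B1 and B2, and it follows from them when the normalized moment matrix has an $O_p(1)$ inverse. Persistence and endogeneity enter only through N3.

All our counterexamples have the form
$$u_t=\xi_t\sqrt{2+\eta_t}, \tag{2}$$
where the $\xi_t$ are i.i.d. fair signs and $\{\eta_t\}$ is stationary with mean zero and $|\eta_t|\le1$. The sequences $\{\xi_t\}$, $\{\eta_t\}$ and $\{\mathbf x_t\}$ are mutually independent, and the predictors are otherwise arbitrary. If $\{\eta_t\}$ is ergodic and the predictor is, say, a stationary Gaussian AR(1), then Assumptions A2, A3, B1 and B2 of Pitarakis (2025) all hold. This follows from the ergodic theorem and the martingale central limit theorem.

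### 2.2. Test Statistics and Designs

For a binary sequence $b=(b_1,\dots,b_n)$ with mean $\bar b$, Pitarakis defines
$$w_t=\frac12\Big(\frac{b_t}{\bar b}+\frac{1-b_t}{1-\bar b}\Big),\qquad d_t=w_t(\hat u_{0t}^2-\hat\sigma_1^2)-(\hat u_{1t}^2-\hat\sigma_1^2),\qquad \mathcal S_n(b)=\frac{n\bar d^{\,2}}{s_d^2},$$
where $\bar d$ and $s_d^2$ are the sample mean and variance of the $d_t$. The statistic $\mathcal S_M$ is the sum of $\mathcal S_n(b)$ over $M$ sequences. Proposition 1 of that paper states that $\mathcal S_M\xrightarrow{d}\chi^2(M)$ under $H_0$ when all $Mn$ entries are i.i.d. Bernoulli$(p_0)$.

Throughout, $M$ is fixed, $\mathcal P$ is a compact subset of $(0,1)\setminus\{1/2\}$, and $p_0$ is interior to $\mathcal P$. An *allocation* is an $M\times n$ binary array whose row means lie in $\mathcal P$. A *design* specifies, for each $n$, a probability distribution on allocations. Its *size* $K_n$ is the number of allocations with positive probability. The user draws one allocation, independently of the data, and computes $\mathcal S_M$ from its rows. A fixed seed gives a design of size one.

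A design is *valid* if $\mathcal S_M\xrightarrow{d}\chi^2(M)$ under $H_0$ in every fixed model satisfying N3. It is *uniformly valid* if this holds along every sequence of null models satisfying N1–N3. We measure failure by
$$\mathrm{Kol}(S)=\sup_x\big|P(S\le x)-P(\chi^2(M)\le x)\big|,$$
which is the largest size distortion over all nominal levels.

A *Bernoulli list* consists of $K_n$ independent arrays with i.i.d. Bernoulli$(p_0)$ entries. Once generated it is held fixed, and the design is the uniform distribution on its entries. If $K_n\le n$, then almost surely all entries are allocations for all large $n$.

## 3. Null Asymptotics

We begin with the lower bound. It applies even when a short list carries only part of the probability.

**Proposition 1.** *Let $\delta\in(0,1]$. Suppose that, along some subsequence of sample sizes, a design gives probability at least $\delta$ to a set of $o(\log n)$ allocations. Then there is a stationary ergodic process $\eta_t\in\{-1,1\}$ with mean zero, not depending on $n$, such that under $H_0$ in model (2)*
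$$\limsup_{n\to\infty}\mathrm{Kol}(\mathcal S_M)\ge c.$$
*The constant $c>0$ depends only on $M$ and $\delta$.*

The proof shows that these processes are generic, in the sense of Baire category, among stationary sign processes whose law is invariant under a global change of sign. The next result shows that the order $\log n$ is exact.

**Proposition 2.** ***(a)*** *If $K_n\le n$ and $K_n/\log n\to\infty$, then almost every sequence of Bernoulli lists is uniformly valid, and hence valid.* ***(b)*** *Every uniformly valid design satisfies $K_n/\log n\to\infty$.*

The exceptional null set in part (a) does not depend on the model.

**Remark 1.** The two propositions determine the least entropy of a valid design. For $\varepsilon\in(0,1)$, at most $(\log n)^{1-\varepsilon}$ allocations can have probability above $(\log n)^{\varepsilon-1}$. By Proposition 1 their total probability must tend to zero. The Shannon entropy is therefore at least $(1-o(1))\log_2\log n$ bits. By Proposition 2, $\log_2\log n+a_n$ fair coin flips suffice, however slowly $a_n\to\infty$.

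**Remark 2.** The reason for the threshold can be seen from seasonal volatility. Given the allocation, a cycle of frequency $\lambda$ contributes a fixed amplitude times the cosine of a random phase. This is never Gaussian, so normality must come from variation of the amplitude across allocations. When two cycles are present, the variations at the two frequencies must also be nearly uncorrelated. A design must therefore fit about $n$ nearly orthogonal vectors into a space whose dimension is of order $K_n$.

**Remark 3.** Stationarity is what makes so short a list possible. Given $K$ allocations, consider the vectors in $[-1,1]^n$ that are orthogonal to the constant and to all $KM$ rows. A vertex of this polytope has all but $KM+1$ entries equal to $\pm1$. If $K=o(n)$, using that vertex as a deterministic path for $\eta_t$ in (2) makes the leading term of every numerator vanish, while $n^{-1}\sum\eta_t^2\to1$.

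## 4. Local Power

With stationary predictors, the reduction in randomness leaves local power unchanged.

**Proposition 3.** *Consider $H_0:\boldsymbol\beta=0$ and the alternatives $\boldsymbol\beta=n^{-1/4}\boldsymbol\delta$. For almost every sequence of lists in Proposition 2(a), the following holds. If $(u_t,\mathbf x_t)$ is a fixed stationary ergodic process with finite fourth moments, $\sigma_\eta^2>0$, and N3 holds, then $\mathcal S_M$ converges in distribution to a noncentral $\chi^2(M)$ variable with noncentrality*
$$M\,\frac{4p_0(1-p_0)}{(1-2p_0)^2}\Big(\frac{\boldsymbol\delta^\top\mathrm{Var}(\mathbf x_t)\,\boldsymbol\delta}{\sigma_\eta}\Big)^2 .$$

For centered predictors this is the noncentrality in equation (24) of Pitarakis (2025).

## 5. List Length and Some Asymptotic Refinements

### 5.1. How accurate can a list of given length be?

As in Section 5 of Pitarakis (2025), we study accuracy through the leading term of the statistic. Let $\boldsymbol\epsilon_t\in\mathbb R^M$ be column $t$ of the allocation, with each entry $b$ replaced by $(b-p_0)/\sqrt{p_0(1-p_0)}$. Put
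$$N=\frac1{\sqrt n}\sum_{t=1}^n\boldsymbol\epsilon_t\eta_t,\qquad \Delta_n(K)=\inf\ \sup\int_{|\theta|\le1}\big|Ee^{\mathrm i\theta^\top N}-e^{-|\theta|^2/2}\big|\,d\theta .$$
The infimum is over designs of size at most $K$, and the supremum is over all stationary processes $\eta_t\in\{-1,1\}$. Define
$$\ell_n(K)=\min\Big\{1,\ \Big(\frac{\log n}{K\log(2+K/\log n)}\Big)^{1/2}\Big\}.$$

**Proposition 4.** *There are constants $c,C>0$, depending only on $M$ and $p_0$, such that for all large $n$ and all $1\le K\le n^{1/3}$,*
$$c\,\ell_n(K)\le\Delta_n(K)\le C\Big(\frac{\log n}{K}\Big)^{1/2}.$$

In this range, a small error $\varepsilon$ thus requires a list whose length is of order between $\varepsilon^{-2}\log n/\log(1/\varepsilon)$ and $\varepsilon^{-2}\log n$.

### 5.2. What happens if the seed is fixed?

Proposition 1 guarantees a distortion at some nominal level. For short Bernoulli lists, including a single frozen draw, the failure is complete at every level.

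**Proposition 5.** *Let $K_n=o(\log n)$. For almost every sequence of Bernoulli lists there is a frequency $\lambda$, with $\lambda/\pi$ irrational, that has the following property. In model (2) with $\eta_t=\cos(\lambda t+U)$ and $U$ uniform on $[0,2\pi]$, under $H_0$,*
$$\limsup_{n\to\infty}P(\mathcal S_M>x)=1\quad\text{for every }x.$$

This process is stationary and ergodic. The worst-case asymptotic size of a Bernoulli list therefore drops from one to the nominal level as its length passes the order $\log n$.

## 6. Conclusions

For a fixed number of splits, the Bernoulli assumption of Pitarakis (2025) can be weakened from order $n$ random bits to about $\log_2\log n$, and no further. What rules out a deterministic version is the breadth of the ergodic class. Our results do not say that a fixed seed is harmful under, for example, independent errors.

Some questions remain. We do not treat a growing number of splits or data-dependent splits. When $K_n$ is of exact order $\log n$, uniform validity is impossible, but we have not decided whether validity for fixed models is. The lists are obtained by sampling rather than by an explicit rule, and the constants are not evaluated.

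## Appendix: Proofs

For a row $b$ of an allocation put
$$e_t=\frac{b_t-\bar b}{\sqrt{\bar b(1-\bar b)}},\qquad \nu=\frac{1-2\bar b}{2\sqrt{\bar b(1-\bar b)}} .$$
Then $w_t-1=\nu e_t$, $\sum e_t=0$ and $e_t^2=1+2\nu e_t$. The quantities $|e_t|$, $|\nu|$ and $1/|\nu|$ are bounded. Stack the $M$ rows into $\mathbf e_t\in\mathbb R^M$, and let
$$Z=\frac1{\sigma_\eta\sqrt n}\sum_t\mathbf e_t\eta_t,\qquad r_{kt}=u_t-\hat u_{kt}\quad(k=0,1).$$

**Lemma 1.** *Assume $H_0$ and N1–N3. Suppose that every row satisfies*
$$n^{-1/2}\sum e_tu_tr_{0t}\xrightarrow{p}0,\qquad n^{-1}\sum e_t\eta_t^2\xrightarrow{p}0. \tag{3}$$
*Then $\mathrm{Kol}(\mathcal S_M)-\mathrm{Kol}(|Z|^2)\to0$. In model (2), N3 and the first limit in (3) hold for every design. So does the second if $\eta_t=\pm1$.*

PROOF. We have $r_1=P_Xu$ and $r_0=P_0u$, where $P_0$ projects on a subspace of the range of $P_X$. Hence $|r_0|\le|r_1|=O_p(1)$ and $\hat\sigma_1^2=Eu_t^2+o_p(1)$. By N1, $\max_tu_t^2=o_p(n)$, so
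$$n^{-1}\sum_t(\hat u_{kt}^2-u_t^2)^2\le n^{-1}\big(8|r_k|^2\max_tu_t^2+2|r_k|^4\big)\xrightarrow{p}0 .$$
Since $d_t=\nu e_t(\hat u_{0t}^2-\hat\sigma_1^2)+\hat u_{0t}^2-\hat u_{1t}^2$, it follows that
$$n^{-1}\sum(d_t-\nu e_t\eta_t)^2\xrightarrow{p}0. \tag{4}$$
The identity for $e_t^2$ and the second limit in (3) give $n^{-1}\sum d_t^2=\nu^2\sigma_\eta^2+o_p(1)$. Also $\sum(\hat u_{0t}^2-\hat u_{1t}^2)=|r_1|^2-|r_0|^2=O_p(1)$. The first limit in (3) then gives, for row $m$,
$$n^{-1/2}\sum d_t=\nu\sigma_\eta Z_m+o_p(1). \tag{5}$$

Now $\mathcal S_n=T^2/(1-T^2/n)$, where $T^2=(\sum d_t)^2/\sum d_t^2=(Z_m+o_p(1))^2(1+o_p(1))$. Thus $F(\mathcal S_M)-F(|Z|^2)\xrightarrow{p}0$, where $F$ is the $\chi^2(M)$ distribution function. The first claim follows because $\mathrm{Kol}(S)$ is the Kolmogorov distance of $F(S)$ from the uniform law.

In model (2), condition on everything except $\{\xi_t\}$. The $u_t$ are then independent and centered, with variances at most 3. So $|P_Xu|^2$ and $|P_0(eu)|^2$ have bounded means, where $eu=(e_tu_t)_t$. It remains to note that $|\sum e_tu_tr_{0t}|\le|P_0(eu)|\,|P_0u|$, and that $\sum e_t\eta_t^2=0$ when $\eta_t=\pm1$. ∎

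Let $\mathcal M$ be the set of stationary laws on $\{-1,1\}^{\mathbb Z}$ that are invariant under a global change of sign. Fix a probability measure $\gamma$ on the unit ball of $\mathbb R^M$ whose density is radial and $C^\infty$ on $\mathbb R^M$. Then $f(z)=\int e^{\mathrm i\theta^\top z}\gamma(d\theta)$ is a real radial Schwartz function. Let $\mathcal Z\sim\mathcal N(0,I_M)$.

**Lemma 2.** *For each $\delta\in(0,1]$ there is $c=c(M,\delta)>0$ with the following property. Let $A\ge1$, $n\ge n_0(M,\delta,A)$ and $1\le K\le n^{1/3}$. Let $a=(a_1,\dots,a_n)$ be a random element of $(\mathbb R^M)^n$ with finitely many values and $|a_t|\le A/\sqrt n$. Suppose that a set $\mathcal G$ of at most $K$ values has probability at least $\delta$. Put $\Sigma=\sum a_ta_t^\top$. For a sign process $s$ independent of $a$, put $Y=\sum a_ts_t$. Call $s$ balanced if its law is in $\mathcal M$ and $E(n^{-1}\sum_{t=1}^n s_t)^2\le1/n$.*

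***(a)*** *If $\delta\le\mathrm{tr}\,\Sigma\le1/\delta$ on $\mathcal G$, then some balanced $s$ has $|Ef(Y)-Ef(\mathcal Z)|\ge c\,\ell_n(K)$.*

***(b)*** *Without any condition on $\Sigma$, some balanced $s$ has $\mathrm{Kol}(|Y|^2)\ge c\,\ell_n(K)$.*

It is essential below that $c$ does not depend on $A$.

PROOF. *Step 1: processes with at most two cycles.* Let $\lambda_k=2\pi k/n$, and let $U,U'$ be independent uniform phases. For $k,l\in\mathbb Z_n\cup\{*\}$ put
$$m_t=\tfrac12\cos(\lambda_kt+U)+\tfrac12\cos(\lambda_lt+U'),$$
omitting any term whose index is $*$. Given the phases, let the $s_t$ be independent signs with means $m_t$. The law of $s$ is in $\mathcal M$. If $k,l\neq0$, then $\sum_{t=1}^nm_t=0$, so $s$ is balanced. Write $F_{kl}=Ef(Y)$ and
$$\Delta=\max_{k,l\ne0}|F_{kl}-Ef(\mathcal Z)| .$$

*Step 2: near orthogonality.* For $h\in\mathbb Z_n$, let $\tau(h)$ be the Frobenius norm of $\sum_ta_ta_t^\top e^{\mathrm i\lambda_ht}$. Parseval's identity gives $\sum_h\tau(h)^2=n\sum_t|a_t|^4\le A^4$. Call $h$ *bad* if $h=0$ or $E\tau(h)>A^2n^{-1/4}$. There are at most $2\sqrt n$ bad values. Call $(k,l)\in\mathbb Z_n^2$ *good* if none of $2k$, $2l$, $k+l$, $k-l$ is bad. All but a fraction $12/\sqrt n$ of the pairs are good, and good pairs have $k,l\neq0$.

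Fix $|\theta|\le1$, and put $\alpha_t=\theta^\top a_t$ and $q=\theta^\top\Sigma\theta$. A sign with mean $m$ has characteristic function $\exp\{\mathrm i\alpha m-\alpha^2(1-m^2)/2\}+O(|\alpha|^3)$. Hence
$$E[e^{\mathrm i\theta^\top Y}\mid a,U,U']=\exp\Big\{\mathrm i\sum\alpha_tm_t-\frac q2+\frac12\sum\alpha_t^2m_t^2\Big\}+O(A^3n^{-1/2}).$$
Each cycle that is present contributes $q/8$ to $\sum\alpha_t^2m_t^2$. The remaining terms are bounded in total by $\tau(2k)+\tau(2l)+\tau(k+l)+\tau(k-l)$.

Let $\hat a_k=\sum_ta_te^{\mathrm i\lambda_kt}$, and let $J_0(x)=Ee^{\mathrm ix\cos U}$ be the Bessel function. Define
$$\phi_k=e^{-3q/16}J_0(|\theta^\top\hat a_k|/2),\qquad\phi_*=e^{-q/4},\qquad\psi_k=\phi_k-\phi_* .$$
These are elements of the real Hilbert space $\mathcal H=L^2(\mathrm{law}(a)\otimes\gamma)$. For a good pair, averaging over the phases, $a$ and $\theta$ gives $F_{kl}=\langle\phi_k,\phi_l\rangle+O(A^3n^{-1/4})$. The same holds with either or both indices replaced by $*$. Forming $F_{kl}-F_{k*}-F_{*l}+F_{**}$, we obtain
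$$|\langle\psi_k,\psi_l\rangle|\le\Delta':=4\Delta+CA^3n^{-1/4}$$
for good pairs. Since $|\psi_k|\le2$, every integer $r\ge1$ satisfies
$$n^{-2}\sum_{k,l\in\mathbb Z_n}\langle\psi_k,\psi_l\rangle^{2r}\le(\Delta')^{2r}+12\cdot16^r\,n^{-1/2}. \tag{6}$$

*Step 3: a subspace of dimension $O(K)$.* Consider the functions
$$\theta\mapsto e^{-3\theta^\top\Sigma\theta/16}J_0(|\theta^\top v|/2)-e^{-\theta^\top\Sigma\theta/4},$$
where $\Sigma\succeq0$, $\delta\le\mathrm{tr}\,\Sigma\le1/\delta$ and $v\in\mathbb C^M\cup\{\infty\}$. At $v=\infty$ the first term is read as zero. The parameter set is compact. The map into $L^2(\gamma)$ is continuous, also at infinity, because $|\theta^\top v|\to\infty$ in $\gamma$-measure and $J_0$ vanishes at infinity.

None of these functions is zero. This is clear for $v=\infty$. For finite $v$, vanishing would imply, by analyticity, that the bounded vector $\frac12\mathrm{Re}(e^{\mathrm iU}v)$ has law $\mathcal N(0,\Sigma/8)$ with $\Sigma\neq0$.

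By compactness there is an orthogonal projection $\Pi_0$ of finite rank $d$ under which all these functions have squared norm at least $c_1>0$. Both $d$ and $c_1$ depend only on $M$ and $\delta$. The projection $\Pi=1_{\mathcal G}\otimes\Pi_0$ on $\mathcal H$ has rank at most $dK$, and $\|\Pi\psi_k\|^2\ge\delta c_1$ for every $k$.

*Step 4: tensor powers.* The left side of (6) is the squared Hilbert–Schmidt norm of $n^{-1}\sum_k\psi_k^{\otimes r}(\psi_k^{\otimes r})^*$. Compression by $\Pi^{\otimes r}$ does not increase this norm. The compressed operator is positive and has trace at least $(\delta c_1)^r$. Its range consists of symmetric tensors, so its rank is at most $\binom{dK+r-1}{r}\le\{ed(K+r)/r\}^r$. The squared norm is at least the squared trace divided by the rank. Therefore
$$\Big(\frac{c_2r}{K+r}\Big)^r\le(\Delta')^{2r}+12\cdot16^r\,n^{-1/2}, \tag{7}$$
where $c_2\in(0,1]$ depends only on $M$ and $\delta$.

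Put $H=2+K/\log n$ and $r=\lceil c_3\log n/\log H\rceil$, with $c_3\in(0,1]$. Then $1+K/r\le2H(\log H)/c_3$. Using $K\le n^{1/3}$, we get
$$r\log\frac{16(1+K/r)}{c_2}\le\Big\{c_3\Big(2+\frac{\log(32/(c_2c_3))}{\log2}\Big)+\frac13+o(1)\Big\}\log n .$$
Choose $c_3$ so that the first term in braces is at most $1/12$. For large $n$, the last term of (7) is then at most half of its left side. Hence $(\Delta')^2\ge c_2r/\{2(K+r)\}\ge c_2c_3\,\ell_n(K)^2/4$. Since $\ell_n(K)\ge n^{-1/6}$, the term $CA^3n^{-1/4}$ is negligible for $n\ge n_0$. This proves (a).

*Step 5: part (b).* Take $s$ to be i.i.d. fair signs. If $\mathrm{Kol}(|Y|^2)\ge\delta/16$ we are done. Otherwise choose $0<x_1<x_2$ with $P(x_1<\chi^2(M)\le x_2)\ge1-\delta/16$. The event $x_1<|Y|^2\le x_2$ then has probability at least $1-3\delta/16$.

There is $R=R(M,\delta)$ such that, for $n\ge n_0$, this event has probability at most $1/2$ given $a$ whenever $\mathrm{tr}\,\Sigma\notin[1/R,R]$. For a small trace this is Markov's inequality. For a large trace, apply the Berry–Esseen theorem to the coordinate of $Y$ with the largest variance. Consequently $P(\mathrm{tr}\,\Sigma\notin[1/R,R])\le3\delta/8$.

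Part (a) now applies to a subset of $\mathcal G$, with $\min(\delta/2,1/R)$ in place of $\delta$. Finally, $f(z)$ has bounded variation as a function of $|z|^2$, so $|Ef(Y)-Ef(\mathcal Z)|\le C\,\mathrm{Kol}(|Y|^2)$. ∎

PROOF OF PROPOSITION 1. The set $\mathcal M$ is compact and metrizable in the weak topology. We first show that every nonempty open subset of $\mathcal M$ contains a slowed-down copy of the whole of $\mathcal M$.

Let $\zeta_1,\dots,\zeta_L$ be a word of signs, extended periodically. Let $s$ have law in $\mathcal M$, and let $D$ be independent of $s$ and uniform on $\{0,\dots,L-1\}$. Then
$$\eta_t=\zeta_{t+D}\,s_{\lceil(t+D)/L\rceil} \tag{8}$$
has law in $\mathcal M$. Given $Q\in\mathcal M$ and $k\ge1$, there are arbitrarily long words in which the frequencies of the patterns of length $k$ are arbitrarily close to their $Q$-probabilities. To obtain one, concatenate many independent long samples from $Q$. With probability at least $1-k/L$, the window $(\eta_1,\dots,\eta_k)$ in (8) lies within one block. It is then a uniformly chosen subword multiplied by a fair sign. Since $Q$ is sign-invariant, for each neighbourhood of $Q$ there is a word such that the law of (8) lies in that neighbourhood for every $s$.

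If $s$ is the alternating sequence with a fair initial sign, (8) is a uniformly shifted periodic sequence and hence ergodic. So ergodic laws are dense in $\mathcal M$. They also form a $G_\delta$ set, being the extreme points of the compact metrizable convex set of all stationary laws (see Parthasarathy (1961)).

Let $c$ be the constant of Lemma 2, and define
$$\mathcal F_k=\{Q\in\mathcal M:\ \mathrm{Kol}(|Z|^2)\le c/2\text{ for all }n\ge k\text{ when }\eta\sim Q\}.$$
This set is closed, since each $Z$ depends on finitely many coordinates. Suppose that it has an interior point. It then contains the laws (8) for some word of length $L$ and all $s$. For these laws,
$$Z=\sum_{h=1}^{n'}a_hs_h,\qquad n'=\lceil n/L\rceil+1,\qquad a_h=n^{-1/2}\sum_{1\le t\le n:\ \lceil(t+D)/L\rceil=h}\mathbf e_t\zeta_{t+D}.$$
The weights are functions of the allocation and of $D$, and are independent of $s$. They satisfy $|a_h|\le A/\sqrt{n'}$ for a constant $A$ that depends on $L$. Along the given subsequence, a set of at most $K'=L\cdot o(\log n)$ of their values has probability at least $\delta$. Eventually $\ell_{n'}(K')=1$. Lemma 2(b) then provides an $s$ with $\mathrm{Kol}(|Z|^2)\ge c$, which is a contradiction.

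Each $\mathcal F_k$ is thus nowhere dense. By Baire's theorem, a residual set of laws in $\mathcal M$ are ergodic and lie outside every $\mathcal F_k$. For these laws N1 and N2 hold in model (2), and Lemma 1 gives $\limsup\mathrm{Kol}(\mathcal S_M)\ge c/2$. ∎

For the construction we first treat Gaussian weights on a circle. We use the following inequality (Pisier (1986)). If $g$ is a standard Gaussian vector, $F$ is locally Lipschitz with $F(g)$ integrable, and $q\ge2$, then
$$\|F(g)-EF(g)\|_{L^q}\le C\sqrt q\,\big\||\nabla F(g)|\big\|_{L^q}. \tag{9}$$

Let $L=2n$, and let $g_1,\dots,g_K$ be independent $\mathcal N(0,I_L)$ vectors. For $v\in\mathbb R^L$, with indices modulo $L$, define functions of $(j,s)\in\{1,\dots,K\}\times\mathbb Z_L$ by
$$Gv(j,s)=\sum_tg_{j,t}v_{t+s},\qquad W(v)=\exp\{\mathrm i\,Gv+|v|^2/2\}.$$
Write $\langle\cdot\rangle$ for the average over $(j,s)$, and $\|\cdot\|$ for the corresponding $L^2$ norm.

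**Lemma 3.** *Let $\log L\le K\le L$ and $\varepsilon=(\log L/K)^{1/2}$. For every $R>0$ there is $C_R$ such that every deterministic function $\omega(s)\in[0,1]$ satisfies*
$$E\sup_{|v|\le R}|\langle\omega\,(W(v)-1)\rangle|\le C_R\,\varepsilon .$$

PROOF. Constants may depend on $R$. Decompose $\mathbb R^L$ into its real frequency subspaces, each of dimension one or two. Write $v^{[k]}$ for the components, and put $|v|_*=\max_k|v^{[k]}|$. As a function of $s$, $Gv^{[k]}$ has frequency $k$, and it depends only on the $g_j^{[k]}$. Hence $\|Gv\|^2\le K^{-1}\sum_{j,k}|g_j^{[k]}|^2|v^{[k]}|^2$. With $g=(g_1,\dots,g_K)$, this gives
$$\|Gv\|\le K^{-1/2}|v|_*|g|,\qquad\|Gv\|\le\Lambda|v|,\qquad\Lambda^2:=\max_kK^{-1}\sum_j|g_j^{[k]}|^2. \tag{10}$$
Gaussian concentration and $K\ge\log L$ give $E\Lambda\le C$.

We need one more estimate. Let $D(j,s)$ be a fixed complex function, and let $z$ be a unit vector of frequency $k$. By independence over $j$ and the Cauchy–Schwarz inequality, $E|\langle D\,Gz\rangle|^2\le\|D^{[k]}\|^2/K$, where $D^{[k]}$ is the frequency $k$ component in $s$. Summing over an orthonormal Fourier basis gives
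$$E\sup_{|z|\le R}|\langle D\,Gz\rangle|\le R\|D\|\sqrt{2/K}. \tag{11}$$

Round the Fourier coordinates of $v$ towards zero to multiples of $L^{-2}$. By (10), this changes the quantity of interest by at most $C(1+\Lambda)L^{-3/2}$. We may therefore take $v$ on this grid.

Order the frequencies by decreasing $|v^{[k]}|$ and group them into blocks of sizes $1,2,4,\dots$, the last possibly incomplete. This gives $v=v_0+\dots+v_I$ with $I\le\log_2L$. Put $v_{-1}=0$, $\beta_h=|v_h|+|v_{h-1}|$ and $v_{>h}=v_{h+1}+\dots+v_I$. Then
$$|v_{>h}|_*\le2^{-h/2}|v_h|,\qquad|v_h|_*\le2^{(1-h)/2}\beta_h,\qquad\sum_h\beta_h^2\le4R^2 .$$
Call $(v_0,\dots,v_h)$, together with its frequency blocks, a *head* of order $h$. There are at most $\exp(C2^h\log L)$ such heads. Choose $q_h=C'2^h\log L\ge2$ so that their number times $e^{-q_h}$ is at most $L^{-2}$.

Put $W_h=W(v_0+\dots+v_h)$ and $W_{-1}=1$, so that $W_h=W_{h-1}W(v_h)$. Telescoping and summation by parts give
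$$W(v)-1=\mathrm i\,Gv+\sum_hW_{h-1}\{W(v_h)-1-\mathrm i\,Gv_h\}+\mathrm i\sum_h(W_h-W_{h-1})\,Gv_{>h}. \tag{12}$$
The first term is controlled by (11) with $D=\omega$. For the others we use $|W_h|\le C$ and $|W(v_h)-1|\le C(|Gv_h|+|v_h|)$.

*The first sum.* Fix a head of order $h$, and condition on the Gaussian components in the blocks before $h$. Consider $F=\langle\omega W_{h-1}\{W(v_h)-1-\mathrm i\,Gv_h\}\rangle$ as a function of the components in block $h$. It has mean zero. By (10),
$$|\nabla F|\le CK^{-1/2}|v_h|_*(\|Gv_h\|+|v_h|).$$
Note that $(q_h/K)^{1/2}|v_h|_*\le C\varepsilon\beta_h$ and $E\|Gv_h\|^2=|v_h|^2$. Applying (9) to $\|Gv_h\|$ shows that its $L^{q_h}$ norm is at most $C\beta_h$. Applying (9) to $F$ then gives $\|F\|_{L^{q_h}}\le C\varepsilon\beta_h^2$. By Markov's inequality, $|F|\le C\varepsilon\beta_h^2$ except with probability $e^{-q_h}$.

*The second sum.* Fix a head of order $h$, and condition on the Gaussian components in all its blocks. This fixes $D=\omega(W_h-W_{h-1})$, and $\|D\|\le C(1+\Lambda)|v_h|$. Let $F'$ be the supremum of $|\langle D\,Gz\rangle|$ over all $z$ supported on the remaining frequencies with $|z|\le R$ and $|z|_*\le2^{-h/2}|v_h|$. This set contains every possible $v_{>h}$.

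By (11), the conditional mean of $F'$ is at most $C\|D\|K^{-1/2}$. By (10), its Lipschitz constant is at most $\|D\|2^{-h/2}|v_h|K^{-1/2}$. So (9) and Markov's inequality give, except with probability $e^{-q_h}$,
$$F'\le C(1+\Lambda)\big(K^{-1/2}|v_h|+\varepsilon|v_h|^2\big).$$

Take a union bound over all heads, and use $\sum_h|v_h|\le R\sqrt{I+1}$. Outside an event of probability at most $C/L$, the two sums in (12) contribute at most $C(1+\Lambda)\varepsilon$ for every grid point $v$. The supremum in the lemma is bounded by a constant, and $1/L\le\varepsilon$. Taking expectations completes the proof. ∎

For a Bernoulli list, let $\boldsymbol\epsilon_{j,t}$ be the standardized column $t$ of entry $j$, as in Section 5.1. Define
$$\Gamma_n(\theta,B)=\sup_{z\in[-B,B]^{2n}}\Big|\frac1{Kn}\sum_{j=1}^K\sum_{s=0}^{n-1}\exp\Big\{\frac{\mathrm i}{\sqrt n}\sum_{t=1}^n\theta^\top\boldsymbol\epsilon_{j,t}z_{t+s}+\frac{|\theta|^2}{2n}\sum_{t=1}^nz_{t+s}^2\Big\}-1\Big| .$$
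Let $\{\eta_t\}$ be stationary and bounded by $B$, and put $V=n^{-1}\sum\eta_t^2$. If we set $z_t=\eta_t$, every shift $s$ has the same expectation. So, for any fixed list,
$$\big|E\exp\{\mathrm i\theta^\top N+|\theta|^2V/2\}-1\big|\le\Gamma_n(\theta,B). \tag{13}$$

**Lemma 4.** *For $n\ge2$, $1\le K\le n$ and $|\theta|\le\Theta$, we have $E\,\Gamma_n(\theta,B)\le C(\log n/K)^{1/2}$, where $C$ depends only on $\Theta$, $B$, $M$ and $p_0$.*

PROOF. Since $\Gamma_n$ is bounded, we may assume $K\ge\log2n$. We may also assume $\theta\ne0$.

We first couple a standardized Bernoulli variable $\epsilon$ with a standard normal variable $g$ so that, for some $\rho\in(0,1)$,
$$E[g\mid\epsilon]=\rho\epsilon,\qquad\mathrm{Var}(g\mid\epsilon)=1-\rho^2. \tag{14}$$
Take a bounded odd function $h_1$ with $E\,gh_1(g)=1$. Take a bounded even function $h_2$ with $Eh_2(g)=0$ and $E\,g^2h_2(g)=1$. For small $\rho$ we may prescribe $E[\epsilon\mid g]=\rho h_1(g)+\rho^2E[\epsilon^3]h_2(g)$, because this lies between the two values of $\epsilon$. Then $\epsilon$ has the right law, $Eg\epsilon=\rho$ and $Eg^2\epsilon=\rho^2E\epsilon^3$. Every function of $\epsilon$ is affine, and $\epsilon^2=1+\epsilon E\epsilon^3$. This gives (14). A Taylor expansion then shows that, for bounded $\alpha$,
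$$E[e^{\mathrm i\alpha g+\alpha^2/2}\mid\epsilon]=e^{\mathrm i\rho\alpha\epsilon+\rho^2\alpha^2/2}\{1+O(|\alpha|^3)\}. \tag{15}$$

Couple all the Bernoulli variables of the list independently in this way, obtaining Gaussian columns $\mathbf g_{j,t}$. Put $g_{j,t}=\theta^\top\mathbf g_{j,t}/|\theta|$ for $t\le n$, and use fresh standard normals for $n<t\le2n$. Let $v=|\theta|z/(\rho\sqrt n)$, so that $|v|\le R:=\sqrt2\,\Theta B/\rho$.

Given the list, $W(v)(j,s)$ is a product of independent factors. Those with $t>n$ have mean one, and the others are covered by (15) with $\alpha=O(n^{-1/2})$. For $0\le s<n$, the conditional mean of $W(v)(j,s)$ therefore equals the exponential in the definition of $\Gamma_n$, up to a uniform error $O(n^{-1/2})$. With $\omega(s)=1\{0\le s<n\}$, Jensen's inequality gives
$$\Gamma_n(\theta,B)\le2E\Big[\sup_{|v|\le R}|\langle\omega(W(v)-1)\rangle|\ \Big|\ \text{list}\Big]+Cn^{-1/2}.$$
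Now apply Lemma 3. ∎

PROOF OF PROPOSITION 2. (a) Since $K=K_n$ satisfies $K/\log n\to\infty$, the sequence $n^2e^{-cK}$ is summable for every $c>0$. The Borel–Cantelli lemma then gives three almost sure properties of the lists. None of them refers to a model.

(i) $\Gamma_n(\theta,B)\to0$ for all rational $\theta$ and positive integers $B$. Changing one entry of the list changes $\Gamma_n$ by at most $C/K$, so this follows from Lemma 4 and the bounded differences inequality.

(ii) The quantity $\sup_\lambda K^{-1}\sum_j|n^{-1/2}\sum_t\boldsymbol\epsilon_{j,t}e^{\mathrm i\lambda t}|^2$ stays bounded. By Hoeffding's inequality each summand $X_j$ satisfies $Ee^{X_j/C}\le2$. For a given $\lambda$, the average therefore exceeds $2C$ with probability at most $e^{-K}$. The average is $O(n^2)$-Lipschitz in $\lambda$, so a grid of $n^2$ points suffices.

(iii) For each row, $\max_j|n^{-1}\sum_t\epsilon_{j,t}|\to0$ and $\max_{j\ne j'}|n^{-1}\sum_t\epsilon_{j,t}\epsilon_{j',t}|\to0$. This follows from Hoeffding's inequality and $K\le n$.

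Fix lists with these properties, and any sequence of null models satisfying N1–N3. By (ii) and the spectral representation of $E\zeta_0\zeta_t$, every stationary square integrable sequence $\zeta$ that is independent of the draw satisfies
$$E\Big|n^{-1/2}\sum_t\boldsymbol\epsilon_t\zeta_t\Big|^2\le C\,E\zeta_1^2. \tag{16}$$

Let $N'$ and $V'$ be the versions of $N$ and $V$ computed from $\eta_t1\{|\eta_t|\le B\}$. Let $\tau_B=\sup_nE\eta_1^21\{|\eta_1|>B\}$, which tends to zero by N1. We have $V'\le\min(V,B^2)$, $V\xrightarrow{p}\sigma_\eta^2$ and $E(V-V')\le\tau_B$. Therefore
$$\limsup_nE\big|e^{|\theta|^2V'/2}-e^{|\theta|^2\sigma_\eta^2/2}\big|\le C_\theta\tau_B,$$
with $C_\theta$ independent of $B$. By (16), $E|N-N'|^2\le C\tau_B$. Combining these bounds with (13) and (i), and letting $B\to\infty$, gives $Ee^{\mathrm i\theta^\top N}\to e^{-|\theta|^2\sigma_\eta^2/2}$ for rational $\theta$. Since (16) also gives tightness, $N\xrightarrow{d}\mathcal N(0,\sigma_\eta^2I_M)$.

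In each row, $e_t=c_n(\epsilon_t-\bar\epsilon)$, where $c_n\to1$ uniformly over the list by (iii). Moreover $\sqrt n\,\bar\epsilon=O_p(1)$ by (16), and $n^{-1}\sum\eta_t\xrightarrow{p}0$. Hence $Z\xrightarrow{d}\mathcal N(0,I_M)$.

It remains to check (3). By (iii), the $K\times K$ matrix with entries $(Kn)^{-1}\sum_t\epsilon_{j,t}\epsilon_{j',t}$ has operator norm tending to zero. Also $\max_t|e_t-\epsilon_t|\to0$ uniformly over the list. So every random vector $z$ that is independent of the draw satisfies
$$E\Big[\Big(n^{-1/2}\sum e_tz_t\Big)^2\ \Big|\ z\Big]\le o(1)|z|^2 .$$
Apply this to $z_t=u_tr_{0t}1\{|u_t|\le B\}$ and to $z_t=n^{-1/2}\eta_t^21\{|\eta_t|\le B\}$. Both have $|z|=O_p(1)$. The omitted parts of the two sums in (3) are at most $C|r_0|(n^{-1}\sum u_t^21\{|u_t|>B\})^{1/2}$ and $C(V-V')$. By N1 and N3 these are uniformly small in probability for large $B$. Lemma 1 completes part (a).

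(b) Suppose that $K_n\le C\log n$ along a subsequence. Then $\ell_n(K_n)$ is bounded away from zero along it. For these $n$, let $\eta$ be the balanced process given by Lemma 2(b) with $a_t=\mathbf e_t/\sqrt n$ and $\delta=1$. For the other $n$, let $\eta$ be i.i.d. fair signs. The models (2) satisfy N1–N3, and Lemma 1 shows that $\mathrm{Kol}(\mathcal S_M)$ does not tend to zero. ∎

PROOF OF PROPOSITION 3. Fix lists satisfying (i)–(iii). The unrestricted residuals are unchanged, while $\hat u_{0t}=u_t-\bar u+n^{-1/4}\boldsymbol\delta^\top(\mathbf x_{t-1}-\bar{\mathbf x})$. Thus $\hat u_{0t}^2-u_t^2$ is a finite linear combination, with $O_p(n^{-1/4})$ coefficients, of stationary square integrable sequences. Its sample mean square tends to zero in probability, so (4) still holds.

By (16) and $e_t=c_n(\epsilon_t-\bar\epsilon)$, we have $n^{-1/2}\sum e_t(\hat u_{0t}^2-u_t^2)=O_p(n^{-1/4})$. By N3 and the ergodic theorem, $n^{-1/2}\sum(\hat u_{0t}^2-\hat u_{1t}^2)\xrightarrow{p}\boldsymbol\delta^\top\mathrm{Var}(\mathbf x_t)\boldsymbol\delta$. This constant is added to the right side of (5). As before, $Z\xrightarrow{d}\mathcal N(0,I_M)$ and $s_d^2=\nu^2\sigma_\eta^2+o_p(1)$. The result follows since $\nu^2\to(1-2p_0)^2/\{4p_0(1-p_0)\}$. ∎

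PROOF OF PROPOSITION 4. For the lower bound, apply Lemma 2(a) with $a_t=\boldsymbol\epsilon_t/\sqrt n$. The trace of $\Sigma$ lies between two positive constants that depend only on $M$ and $p_0$. Since $\gamma$ has a bounded density, $|Ef(N)-Ef(\mathcal Z)|$ is at most a constant times the integral defining $\Delta_n(K)$.

For the upper bound, $V=1$ for sign processes. So (13) bounds that integral by $\int_{|\theta|\le1}\Gamma_n(\theta,1)\,d\theta$ for all such processes at once. By Lemma 4 and Markov's inequality, this is at most $C(\log n/K)^{1/2}$ with probability at least $1/2$. For large $n$, all entries of the list are allocations with probability above $1/2$. Hence a suitable list exists. ∎

PROOF OF PROPOSITION 5. We look for frequencies at which every entry of the list has a large Fourier transform. For a single sequence such peaks go back to Salem and Zygmund (1954). Using first rows, put $A_j(\lambda)=n^{-1/2}\sum_t(\epsilon_{j,t}-\bar\epsilon_j)e^{\mathrm i\lambda t}$.

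At Fourier frequencies in $(0,\pi)$ the centering has no effect. At two distinct such frequencies, the real and imaginary parts of $\sqrt2A_j$ form a vector in $\mathbb R^4$ with identity covariance. For a sum of independent centered vectors $X_t\in\mathbb R^4$ with identity total covariance, the normal approximation error on convex sets is at most $C\sum E|X_t|^3$ (Bentkus (2005)). For fixed $R$, inclusion–exclusion therefore gives
$$P(|A_j(\lambda)|>R)=e^{-R^2}+O(n^{-1/2}),\qquad P(|A_j(\lambda)|>R,\ |A_j(\lambda')|>R)=e^{-2R^2}+O(n^{-1/2}).$$

Fix an open interval in $(0,\pi)$. Let $H_n$ count its Fourier frequencies at which $\min_j|A_j|>R$. Since $K_n=o(\log n)$, independence over $j$ gives $EH_n\asymp ne^{-R^2K_n}\to\infty$ and $EH_n^2\le EH_n+(1+o(1))(EH_n)^2$. Thus $P(H_n>0)\to1$, and almost surely $H_n>0$ infinitely often.

This holds simultaneously for all positive integers $R$ and all intervals with rational endpoints. Almost surely, then, each open set $\bigcup_{n\ge R}\{\lambda:\min_j|A_j(\lambda)|>R\}$ is dense in $(0,\pi)$. By Baire's theorem, some $\lambda$ with $\lambda/\pi$ irrational belongs to all of them. For this $\lambda$, $\min_j|A_j(\lambda)|\to\infty$ along a subsequence.

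If entry $j$ is drawn, then $n^{-1/2}\sum e_t\eta_t=c_n|A_j(\lambda)|\cos(U+\arg A_j(\lambda))$, with $c_n\to1$. Its absolute value tends to infinity in probability along the subsequence. Relations (4) and (5) do not use the second limit in (3), so they hold here. They show that the numerator of $\mathcal S_n$ for the first row diverges, while $s_d^2=O_p(1)$. ∎
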